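# Gradient noise and the consistency of gradient conjugate priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient conjugate prior (GCP) update of Gurevich and Stuke learns the four parameters of a normal-gamma prior by gradient steps. Its averaged flow predicts that the learned prior never concentrates at the true mean and precision. We ask whether the update itself, fed with one fresh Gaussian observation per step, obeys this prediction. For learning rates $\lambda_1n^{-\gamma}$ with $0<\gamma<1$ and small $\lambda_1$, we find the asymptotics of the parameters with high probability, for every initial condition. The picture given by the flow is correct exactly when $\gamma>3/5$. The learned prior concentrates at the truth, as the Bayesian posterior does, exactly when $\gamma<1/3$. Its credible intervals for the precision eventually miss the true value unless $\gamma=1/9$. For a known mean, we also treat a constant learning rate.

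## 1 Introduction

A regression model can express its uncertainty by returning a distribution for the mean and precision of the target. In the GCP method [1], this distribution is normal-gamma with parameters $m,\alpha,\beta,\nu$, which are trained by gradient ascent on the Student's t predictive likelihood. The same likelihood, with an added penalty, is used in deep evidential regression [3]. It is natural to require that the learned distribution shrink to a point as data accumulate [4]. The loss cannot enforce this, because it determines only three combinations of the four parameters [1, 5, 6]. The outcome is therefore decided by the optimizer.

Gurevich and Stuke [1] replaced the update by its averaged gradient flow; in [2], they used this flow for contaminated data. For Gaussian data and a known mean, they found a first integral and proved that $\alpha\to\infty$, $\nu\to0$, and $\beta$ has a finite limit. The learned precision then diverges, and the uncertainty about the mean never disappears.

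We study the update *without averaging*. The first integral now increases at each step. Its increments are quadratic in the learning rate, but they are amplified as the flow drives $\nu$ to zero. We show that this competition has two thresholds, $\gamma=1/3$ and $\gamma=3/5$, while nothing happens at the familiar square-summability threshold $\gamma=1/2$. In particular, *for slowly decaying learning rates, gradient noise alone makes the learned prior consistent*.

It is known that finite steps and noise break the conservation laws of gradient flows [7, 8, 9] and cause a drift along manifolds of minimizers [10, 11, 12]. The limit theorem of [12] describes this drift for $O(\lambda^{-2})$ steps as a constant learning rate $\lambda$ tends to zero. It does not apply here: our loss has no minimizer, and we let $n\to\infty$ for a fixed schedule. We are not aware of earlier long-time asymptotics for the stochastic GCP or evidential regression update. From stochastic approximation, we borrow the use of correctors to average out a fast variable [13] and of almost supermartingales [14].

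Section 2 introduces the update and explains where the thresholds come from. Section 3 contains the main theorem. A constant learning rate is treated in Sec. 4, and statistical consequences are drawn in Sec. 5. Open questions are listed in Sec. 6. The lemmas of Sec. 3 are proved in Appendices A–E.

## 2 Motivation

### 2.1 The update and its averaged flow

Let $y_1,y_2,\dots$ be independent $\mathcal N(\mu_0,V)$ observations. For $\theta=(m,\alpha,\beta,\nu)\in\Theta:=\mathbb R\times(0,\infty)^3$, the prior makes the precision $\boldsymbol\tau$ gamma distributed with shape $\alpha$ and rate $\beta$. Given $\boldsymbol\tau$, the mean $\boldsymbol\mu$ is $\mathcal N(m,1/(\nu\boldsymbol\tau))$.

The predictive density $p_{\rm pred}$ is Student's t with $2\alpha$ degrees of freedom, location $m$, and squared scale $\sigma/\alpha$, where $\sigma:=\beta(\nu+1)/\nu$. For $\alpha>1$, its variance is $S:=\sigma/(\alpha-1)$, and
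$$
\mathbb V_\theta[\boldsymbol\mu]=\frac S{1+\nu},\qquad \mathbb E_\theta[\boldsymbol\tau]=\frac\alpha\beta,\qquad \mathbb V_\theta[\boldsymbol\tau]=\frac\alpha{\beta^2}.\tag{2.1}
$$

Put $K:=-\ln p_{\rm pred}$. As in [1, Sec. 3], we update the parameters directly, with a common learning rate:
$$
\theta_{n+1}=\theta_n-\lambda_n\nabla K(\theta_n,y_n),\qquad \lambda_n=\lambda_1n^{-\gamma}.\tag{2.2}
$$
The iteration stops if it leaves $\Theta$. With $r:=m-y$, $\rho:=r^2/(2\sigma)$, and $g:=(\frac12-\alpha\rho)/(1+\rho)$, the derivatives are
$$
K_m=\frac{(\alpha+\frac12)r}{\sigma(1+\rho)},\quad K_\alpha=\ln(1+\rho)+\Psi(\alpha)-\Psi(\alpha+\tfrac12),\quad K_\beta=\frac g\beta,\quad K_\nu=-\frac g{\nu(\nu+1)},
$$
where $\Psi$ is the digamma function.

The averaged flow is $\dot\theta=-\mathbb E\nabla K$, and step $n$ corresponds to the time $t_n:=\sum_{j<n}\lambda_j$. The flow conserves
$$
C:=\beta^2+v(\nu),\qquad v(\nu):=\nu^2+\tfrac23\nu^3.
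$$
For $m=\mu_0$, it satisfies $\alpha\to\infty$, $\nu\to0$, and $\beta\to\sqrt C$ [1, Theorem 3.2].

### 2.2 Loss of the first integral

Let $\Delta$ denote the increment in one step, and set
$$
s(\nu):=\frac\nu{1+\nu},\qquad h(\nu):=\frac1{\nu^2}-\frac1{(1+\nu)^2},\qquad R:=\frac1{\beta^2}+h(\nu).
$$
The function $h$ is decreasing. Substituting (2.2) into $C$ gives
$$
\Delta C=\lambda_n^2g^2R+\frac{2\lambda_n^3g^3}{3\nu^3(1+\nu)^3}.\tag{2.3}
$$

**Lemma 2.1.** *While the iterates stay in $\Theta$, we have $\Delta C\ge\lambda_n^2g^2/\beta^2$. If $0\le\gamma\le1/2$, then for any $\lambda_1>0$ the following event has probability zero: the iteration never stops, $m_n$ and $C_n$ are bounded, and $\alpha_n\to\infty$.*

*Proof.* We have $\Delta(\beta^2)=-2\lambda_ng+\lambda_n^2g^2/\beta^2$, and $\Delta v(\nu)\ge2\lambda_ng$ by convexity. This proves the inequality.

If $\alpha\ge1$, then $|g|\ge1/5$ unless $1/4<\alpha\rho<1$. The exception confines $|r|$ to an interval $(l,2l)$ determined by $\theta_n$. Its complement contains $\{|r|\le1\}$ or $\{|r|\ge2\}$, so its conditional probability is bounded below when $m_n$ is bounded. On the event in question, the conditional Borel–Cantelli lemma gives $\sum\lambda_n^2g_n^2=\infty$ almost surely. Since $\Delta C\ge\lambda_n^2g^2/C$, this contradicts the boundedness of $C_n$. ∎

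The thresholds can be guessed as follows. It will turn out that $\alpha\asymp t^{1/4}$ and $\beta\sim Vs(\nu)\alpha$. If $\beta$ stays bounded, then $\nu\asymp t^{-1/4}$ and $\Delta C\asymp\lambda_n^2\sqrt{t_n}$, which is summable only for $\gamma>3/5$. If instead $\nu\asymp1$, then $C\asymp\sqrt t$ must gain $\lambda_n/\sqrt{t_n}$ per step, whereas (2.3) supplies $\lambda_n^2$. These amounts balance at $\gamma=1/3$.

## 3 Dynamics of $m,\alpha,\beta,\nu$ for a decaying learning rate

### 3.1 Limits of the parameters. The two thresholds

**Theorem 3.1.** *Fix $V>0$, $\theta_1\in\Theta$, and $0<\gamma<1$. With probability tending to $1$ as $\lambda_1\to0$, the iteration (2.2) never stops and has the following properties as $n\to\infty$.*

*The limit $s_\infty:=\lim s(\nu_n)\in[0,1]$ exists, $m_n\to\mu_0$, and*
$$
S_n=V+\frac{\lambda_n}2+o(\alpha_n^{-1/2}),\qquad \alpha_n^4\sim\frac{3t_n}{2(1+V^2s_\infty^2)},\qquad \beta_n\sim Vs(\nu_n)\alpha_n.\tag{3.1}
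$$

1. *If $\gamma<1/3$, then $\nu_n\to\infty$ and*
$$\nu_n^6\sim\frac{8(1+V^2)\lambda_1^3}{3(1-\gamma)V^4}\,n^{1-3\gamma}.$$
2. *If $\gamma=1/3$, then $\nu_n$ converges to the unique positive root of*
$$V^2\nu^4=\lambda_1^{3/2}(2\nu+1)\sqrt{1+V^2s(\nu)^2}.$$
3. *If $1/3<\gamma\le3/5$, then $\nu_n\to0$, $\beta_n\to\infty$, and*
$$\beta_n^4\sim V^2\lambda_1^{5/2}\sqrt{\frac3{2(1-\gamma)}}\ \sum_{j\le n}j^{(1-5\gamma)/2}.$$
4. *If $\gamma>3/5$, then $\nu_n\to0$ and $\beta_n$ has a finite limit, which is at least $\sqrt{C_1}$.*

Thus $\alpha_n\asymp n^{(1-\gamma)/4}$ in every case. Table 3.1 lists the orders of $\beta_n$ and $\nu_n$.

| Exponent | $\beta_n$ | $\nu_n$ |
|---|---|---|
| $0<\gamma\le1/3$ | $n^{(1-\gamma)/4}$ | $n^{(1-3\gamma)/6}$ |
| $1/3<\gamma<3/5$ | $n^{(3-5\gamma)/8}$ | $n^{(1-3\gamma)/8}$ |
| $\gamma=3/5$ | $(\ln n)^{1/4}$ | $n^{-1/10}(\ln n)^{1/4}$ |
| $3/5<\gamma<1$ | $1$ | $n^{-(1-\gamma)/4}$ |

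*Table 3.1. Orders of magnitude. Under the Bayesian update, $\alpha_n,\beta_n,\nu_n$ all grow linearly.*

**Remark 3.1.** For $\gamma\le3/5$, the asymptotics does not depend on $\theta_1$, in contrast with the flow. The probability in the theorem cannot equal $1$: since $K_\alpha$ is unbounded in $y$, the first step may leave $\Theta$.

### 3.2 The trapping region

We take $\mu_0=0$ by translation. We usually omit the index $n$, and $\mathbb E$ is the expectation over $y_n$ given the past. Put
$$
a:=\alpha-1,\qquad z:=\frac r{\sqrt S},\qquad \omega:=1+\frac{3-z^2}{2a+z^2},\qquad k:=K_\alpha+\frac ga.
$$
Then $\beta=Ss(\nu)a$, $K_m=\omega r/S$, and $g=(1-\omega z^2)/2$. The expansion
$$\Psi(a+\tfrac32)-\Psi(a+1)=\frac1{2a}-\frac3{8a^2}+\frac1{4a^3}+O(a^{-4})$$
yields, for $a\ge1$ and all $z$,
$$
k=\frac{z^4-6z^2+3}{8a^2}-\frac{2z^6-9z^4+6}{24a^3}+O\Big(\frac{1+z^8}{a^4}\Big).
$$
Let $e:=S-V$. For $|m|\le1$, $V/2\le S\le2V$, and $a\ge1$, taking Gaussian moments gives
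$$
\begin{gathered}
\mathbb EK_m=\frac mS\big(1+O(a^{-1})\big),\qquad \mathbb Eg=\frac{e-m^2}{2S}+O(a^{-1}),\qquad \mathbb Eg^2=\frac12+O(m^2+|e|+a^{-1}),\\
\mathbb Ek=\frac{m^4-6em^2+3e^2}{8a^2S^2}-\frac{3+O(m^2+|e|+a^{-1})}{8a^3}.
\end{gathered}\tag{3.2}
$$
The first formula uses that $(\omega-1)z$ is odd in $z$, with derivative $O((1+z^2)/a)$.

Besides $C$, there is a second slow variable, $W:=a^2+\beta^2$. Indeed, the terms $\pm2\lambda g$ cancel in
$$
\Delta W=-2\lambda ak+\lambda^2\big((g/a-k)^2+g^2/\beta^2\big).\tag{3.3}
$$

**Lemma 3.1.** *Every solution of the averaged flow exists for all $t\ge0$. As $t\to\infty$, $m$ decays exponentially, $S-V=O(t^{-1/4})$, and $W^2\sim3t/2$.*

*Proof.* See Appendix A. ∎

The flow governs only an initial time interval $[0,T]$. Let $n_0$ be the first index with $t_n\ge T$, and put
$$
\xi:=S-V-\frac\lambda2,\qquad \delta:=\frac1{t^{3/16}+\lambda^{1/2}t^{1/4}},\qquad \varepsilon:=\lambda^{1/4}.
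$$
For $n\ge n_0$, we replace $y_n$ by $0$ whenever $y_n^2>1/\varepsilon_n$. The probability that this ever happens tends to $0$ as $\lambda_1\to0$. The replacement preserves symmetry and changes each moment by $O(\varepsilon_n^p)$ for every $p$. Since $t_n\lesssim\lambda_n^{-1/\gamma}$, these changes are absorbed by all error terms below.

Let $n_*$ be the first $n\ge n_0$ at which the iteration has stopped or one of the following inequalities fails:
$$
m^2\le\lambda^{3/4}+\frac1t,\qquad|\xi|\le\delta,\qquad t\le W^2\le2(1+V^2)t,\qquad\nu^4\ge c_0\lambda\sqrt t.\tag{3.4}
$$
We choose first $c_0=c_0(V,\gamma)$ small, then $T$ large, and then $\lambda_1$ small. We use three conventions.

- Implied constants do not depend on $T,\lambda_1,n$, except where $\lambda_1$ is declared fixed.
- The letter $Y$ denotes a bound $c(1+|y_n|)^c$, where $c$ may vary.
- In Lemma 3.2 and Appendices B and D, $o(1)$ means $O(\lambda_n^c+t_n^{-c})$ for some $c>0$. Such a term is uniformly small and also vanishes as $n\to\infty$.

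Note that $t_n\asymp n\lambda_n$, so $|\Delta\lambda|\lesssim\lambda^2/t$. Set
$$
M:=\frac1{a^2}+\frac1{\beta^2}+\frac1{\nu^2(1+\nu)^2},\qquad N:=\frac1{a^2}+\frac1{\beta^2}+\frac1{\nu^2},\qquad\chi:=m^2+\lambda.
$$
Clearly $M,R\le N$. In the region (3.4),
$$
a\asymp t^{1/4},\qquad\lambda N\lesssim\sqrt\lambda/a,\qquad\lambda M\lesssim a^{-2},\qquad N\chi\lesssim1/a.\tag{3.5}
$$
The first three relations follow from $\beta\asymp as(\nu)$ and $\nu^4\gtrsim\lambda a^2$. For the last one, $C_n\ge C_1$ and $\beta\lesssim a\nu$ imply $\nu\gtrsim1/a$. Hence $N\lesssim a^2$ and $N\chi\lesssim\lambda^{1/4}/a+a^2/t$.

The mean $m$ keeps fluctuating on the scale $\sqrt\lambda$. For small $\gamma$, this affects $\xi$ and $W$ more than the drifts we want to see. The next lemma removes the effect.

**Lemma 3.2.** *There are adapted sequences $\tilde\xi=\xi+O(1/a)$ and $\tilde W=W+O(1/a)$ such that, for $n_0\le n<n_*$,*
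$$
\begin{aligned}
\mathbb E\Delta\tilde\xi&=-\tfrac12\lambda M\big(\xi+O(1/a)\big),&|\Delta\tilde\xi|&\le\lambda MY,\\
\mathbb E\Delta\tilde W&=\tfrac34\lambda a^{-2}(1+o(1)),&|\Delta\tilde W|&\le\lambda Y/a,\\
\mathbb E\Delta C&=\tfrac12\lambda^2R\,(1+o(1)),&0\le\Delta C&\le\lambda^2RY.
\end{aligned}
$$

*Proof.* See Appendix B. ∎

To turn drifts into bounds valid at all times, we use the following lemma. Here $x^-:=\max(-x,0)$.

**Lemma 3.3.** *Let $n_1\ge n_0$ be fixed and $n'\ge n_1$ be a stopping time. Let $F$, $\zeta\ge0$, and $b\ge0$ be adapted, and let $L>0$ be deterministic with $L_{n+1}\ge L_n/2$. Suppose that, for $n_1\le n<n'$:*

1. *$|\Delta F|\le\zeta Y$ and $\zeta\lesssim\varepsilon L$;*
2. *if $F>0$, then $\mathbb E\Delta F+F(\Delta L)^-/L\le-b$ and $\zeta^2\lesssim\varepsilon Lb$.*

*Then, for $\eta>0$ and any fixed $p\ge3$ with $\sum\varepsilon_n^p<\infty$,*
$$
\mathbb P\big(F_{n_1}\le0\text{ and }F_n>\eta L_n\text{ for some }n_1\le n\le n'\big)\lesssim\eta^{-p}\sum_{n\ge n_1}\varepsilon_n^p.
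$$
*Moreover, $\limsup F_n/L_n\le0$ almost surely on $\{n'=\infty,\ \sum b_n/L_n=\infty\}$.*

*Proof.* See Appendix C. ∎

**Lemma 3.4.** *We have $\mathbb P(n_*=\infty)\to1$ as $\lambda_1\to0$. Almost surely on this event,*
$$
W_n^2=\frac32\sum_{j<n}\lambda_j\big(1+V^2s(\nu_j)^2\big)+o(t_n)\quad\text{as }n\to\infty.\tag{3.6}
$$

*Proof.* See Appendix D. ∎

For $\gamma\le1/3$, put $d:=(1-3\gamma)/6$ and $q:=\lambda_1^{3/2}(1-\gamma)^{-1/2}$, so that $\lambda_n\sqrt{t_n}\sim qn^{3d}$. Define
$$
J(u):=\frac{2q}{u^3}\ \text{ if }\gamma<\tfrac13,\qquad J(u):=\frac{q(2u+1)}{u^4}\ \text{ if }\gamma=\tfrac13.
$$
Let $x_+$ and $x_-$ be the upper and lower limits of $W_n/\sqrt{t_n}$.

**Lemma 3.5.** *Let $\gamma\le1/3$. Almost surely on $\{n_*=\infty\}$, the following holds for all $u>0$.*

1. *If $x_+J(u)<3V^2/2$, then $\limsup\nu_n/n^d\le u$.*
2. *If $x_-J(u)>3V^2/2$, then $\liminf\nu_n/n^d\ge u$.*

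*Proof.* See Appendix E. ∎

### 3.3 Dynamics of $\nu$ and $\beta$. Proof of Theorem 3.1

Fix $\lambda_1$ and work on the event that $n_*=\infty$ and no observation is replaced. The assertions about $m_n$ and $S_n$, and the relation $\beta_n\sim Vs(\nu_n)\alpha_n$, follow from (3.4). Once $s(\nu_n)$ is known to converge, the asymptotics of $\alpha_n$ follows from (3.6) and $W=a^2(1+S^2s(\nu)^2)$.

*Item 1.* Here $\lambda_n\sqrt{t_n}\to\infty$, so $\nu_n\to\infty$ by (3.4). By (3.6), $x_+=x_-=\sqrt{3(1+V^2)/2}$. Lemma 3.5 gives $\nu_n^3/n^{3d}\to4qx_+/(3V^2)$, which is the claim.

*Item 2.* Let $\nu_\pm$ be the upper and lower limits of $\nu_n$. They are positive and finite by Lemma 3.5. Put $X(u):=\sqrt{\frac32(1+V^2s(u)^2)}$. Then (3.6) gives $X(\nu_-)\le x_-\le x_+\le X(\nu_+)$. Lemma 3.5 and the continuity of $J$ now yield
$$
X(\nu_+)J(\nu_+)\ge\tfrac32V^2\ge X(\nu_-)J(\nu_-).
$$
Both $X(u)/u$ and $uJ(u)$ decrease, so $XJ$ decreases strictly from $\infty$ to $0$. Thus $\nu_+=\nu_-$ is the unique root of $XJ=3V^2/2$. This is the stated equation.

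*Items 3 and 4.* By Lemma 3.2 and (3.5), the expectation of $\sum_{n_0\le n<n_*}\Delta C_n/\sqrt{t_n}$ is at most a constant times
$$\sum\lambda_n^{3/2}t_n^{-3/4}\asymp\sum n^{-3(1+\gamma)/4}<\infty.$$
Kronecker's lemma gives $C_n=o(\sqrt{t_n})$. Hence $\beta/a\to0$ and $\nu\to0$.

Since $C\ge C_1$, it follows that $C\sim\beta^2$ and $R\sim\nu^{-2}\sim V^2a^2/C$. Also $\lambda^2R\to0$. Lemma 3.2 therefore gives
$$
\mathbb E\Delta(C^2)\sim\lambda^2CR\sim p_n:=V^2\lambda_n^2\sqrt{3t_n/2},\qquad\mathbb E\big(\Delta(C^2)\big)^2=O(p_n^2).
$$
Let $P_n:=\sum_{j\le n}p_j$. If $\gamma>3/5$, then $P_n$ is bounded, so the nonnegative increments of $C^2$ are almost surely summable. This proves item 4.

If $\gamma\le3/5$, then $P_n\to\infty$ and $p_n/P_n=O(1/n)$. The strong law for martingales gives $C_n^2\sim P_n$. This proves item 3. ∎

## 4 Dynamics of $\alpha,\beta,\nu$ for a fixed learning rate

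Now let $\lambda_n\equiv\lambda$ and keep $m=\mu_0$ fixed. This is the iteration whose averaged flow is the subject of [1, Theorem 3.2]. The flow has $\nu\to0$, but the iteration has $\nu\to\infty$.

**Theorem 4.1.** *Put $w:=\big(\frac{3\lambda}{2(1+V^2)}+\frac{\lambda^2}{V^2}\big)^{1/2}$, and let $U$ be the positive root of*
$$
\frac{U^2}3+\Big(\frac{V^2w}2-\frac{\lambda^2}{2V^2w}\Big)U=\lambda^2.
$$
*For any initial $\alpha_1,\beta_1,\nu_1>0$, with probability tending to $1$ as $\lambda\to0$, the iteration never stops and*
$$
\alpha_n\sim w^{1/2}n^{1/4},\qquad\beta_n\sim Vw^{1/2}n^{1/4},\qquad\nu_n\sim U^{1/3}n^{1/6}.
$$

*Proof.* **1.** We follow Sec. 3.2 with $V$ in place of $V+\lambda/2$ and with
$$\tilde\xi=\xi=S-V,\qquad\tilde W=W,\qquad\delta=t^{-3/16},\qquad\varepsilon=(\lambda/t)^{1/16}.$$
The truncation errors remain negligible because $\varepsilon^{16}=\lambda/t$. The bounds (3.5) are unchanged.

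No correctors are needed. Step 1 of Appendix B gives the first and third lines of Lemma 3.2, the third with relative error $O(t^{-1/8})$. From (3.2) and (3.3), we get $|\Delta W|\le\lambda Y/a$ and
$$
\mathbb E\Delta W=\Big(\frac{3\lambda}{4a^2}+\frac{\lambda^2}{2a^2}+\frac{\lambda^2}{2\beta^2}\Big)\big(1+O(t^{-1/8})\big).\tag{4.1}
$$
The last two summands are $O(\sqrt\lambda)$ times the first, so the second line also holds in the uniform sense.

Apart from $1/a=o(\delta)$ and $\delta\le t^{-3/16}$, Appendix D uses the following facts about $\varepsilon$ and $\delta$. They follow from the new definitions and (3.5):
$$
\sum_{n\ge n_0}\varepsilon_n^p\lesssim\lambda^{p/16-1}\ \ (p>16),\qquad\frac{\lambda M}{\delta^2}\lesssim\frac{\lambda^{1/8}}{a^{1/4}}\lesssim\varepsilon,\qquad\frac\lambda a\lesssim\varepsilon,\qquad\frac{\lambda N}\varepsilon\lesssim\lambda^{1/4}\delta.
$$
Hence Appendix D, without its step 1, gives $\mathbb P(n_*=\infty)\to1$.

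**2.** Fix $\lambda$. On this event, $S\to V$ and $\nu\to\infty$ by (3.4), so $\beta\sim Va$. By (4.1), $\mathbb E\Delta(W^2)\to(1+V^2)^2w^2$. The martingale estimate in step 3 of Appendix D gives $a^2\sim w\sqrt n$.

**3.** Take $F,L$ from (D.1) with $\bar\nu_n=un^{1/6}$. The error in (D.2) tends to zero as $n\to\infty$. Moreover,
$$\Delta v(\bar\nu)\sim\frac{u^3}{3\sqrt n},\qquad\bar\varphi\,\mathbb E\Delta W\sim\frac{V^2w}{2\sqrt n},\qquad W\Delta\bar\varphi=o(n^{-1/2}).$$
By (D.2) and the monotonicity of $h$, whenever $\pm F>0$,
$$
\pm\sqrt n\,\mathbb E\Delta F\le\pm\Big(\frac{\lambda^2}{u^3}+\frac{\lambda^2}{2V^2w}-\frac{V^2w}2-\frac{u^3}3\Big)+o(1).
$$
The bracket is negative for $u^3>U$ and positive for $u^3<U$. Apply Lemma 3.3 as in step 2 of Appendix E, stopping when $a^2/\sqrt n$ leaves a small neighborhood of $w$. This gives $\nu_n/n^{1/6}\to U^{1/3}$. ∎

## 5 Role of the exponent $\gamma$

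The predictive distribution tends to $\mathcal N(\mu_0,V)$ in all the cases above. The learned prior behaves differently.

**Corollary 5.1.** *On the event in Theorem 3.1, the following hold.*

1. *The learned prior converges weakly to the point mass at $(\mu_0,1/V)$ if and only if $\gamma<1/3$.*
2. *The standardized error $Z_n:=(\mathbb E_{\theta_n}[\boldsymbol\tau]-1/V)/\mathbb V_{\theta_n}[\boldsymbol\tau]^{1/2}$ tends to $-\infty$ for $\gamma<1/9$, to a finite limit for $\gamma=1/9$, and to $+\infty$ for $\gamma>1/9$.*

*Proof.* By (2.1) and (3.1), $\boldsymbol\tau$ has mean asymptotic to $1/(Vs(\nu_n))$ and relative standard deviation $\alpha_n^{-1/2}\to0$. It therefore concentrates at $1/V$ exactly when $\nu_n\to\infty$. In that case, $\mathbb V_{\theta_n}[\boldsymbol\mu]\to0$ as well. This proves item 1.

Next, (3.1) and $\beta=Ss(\nu)a$ give
$$
Z_n=\sqrt{\alpha_n}\Big(1-\frac{\beta_n}{V\alpha_n}\Big)=\frac{\sqrt{\alpha_n}}{1+\nu_n}-\frac{\sqrt{\alpha_n}\,\lambda_ns(\nu_n)}{2V}+o(1).
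$$
For $\gamma<1/3$, the two terms are asymptotic to positive multiples of $n^{(9\gamma-1)/24}$ and $n^{(1-9\gamma)/8}$, respectively. For $\gamma\ge1/3$, the first diverges and the second vanishes. ∎

**Remark 5.1.** For $\gamma\ne1/9$, every equal-tailed credible interval of fixed level for the precision eventually excludes $1/V$. Thus the consistency created by noise does not bring Bayesian calibration with it.

## 6 Conclusion

We determined the long-time behavior of the single-sample GCP update on Gaussian data. The averaged flow gives the correct qualitative picture only for $\gamma>3/5$. For slower decay, the update forgets its initial condition, and for $\gamma<1/3$ the learned prior is consistent. Several questions remain open.

1. For a constant learning rate with a learned mean, Lemma 2.1 rules out the limit predicted by the flow, but we have not found the asymptotics.
2. The exponents refer to the direct parametrization used in [1, Sec. 3]. Softplus outputs, shared network weights, and adaptive optimizers may change them.
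3. For contaminated data, the flow can have finite equilibria [2]. The effect of (2.3) on them should also be studied.

## A The averaged flow: proof of Lemma 3.1

**1.** Put $\Sigma:=\sigma/\alpha$. Then
$$
p_{\rm pred}=\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)\sqrt{2\pi\alpha\Sigma}}\Big(1+\frac{r^2}{2\alpha\Sigma}\Big)^{-\alpha-1/2}.
$$
The potential of the flow is $D(m,\alpha,\Sigma):=D_{\rm KL}(\mathcal N(0,V)\,\|\,p_{\rm pred})$. By dominated convergence, $D$, $\mathbb EK_m$, and $\mathbb Eg$ extend continuously to $\alpha=\infty$, where the density is $\mathcal N(m,\Sigma)$.

We have
$$
p_{\rm pred}\le\frac1{2|r|},\qquad p_{\rm pred}\le\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)|r|},\qquad p_{\rm pred}\le\frac1{\sqrt{2\pi\Sigma}},
$$
where the first inequality holds for any density that is symmetric and unimodal about $m$. On a sublevel set of $D$, these bound $|m|$ from above, $\alpha$ from below by some $\alpha_0>0$, and $\Sigma$ from above.

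With $l:=\alpha_0+\frac12$, the inequality $(1+x/\alpha)^{\alpha+1/2}\ge(x/l)^l$ gives $p_{\rm pred}\lesssim\Sigma^{\alpha_0}|r|^{-2l}$. This bounds $\Sigma$ from below. Hence the sublevel sets are compact in $\mathbb R\times(0,\infty]\times(0,\infty)$.

**2.** Along a solution, $D$ decreases, so $\dot\alpha$ is bounded. On a finite time interval, $\sigma$ therefore stays in a compact subset of $(0,\infty)$. As $C>0$ is conserved, the same is true of $\beta$ and $\nu$. Thus the solution is global.

Since $-\dot D\ge(\mathbb EK_m)^2+(\mathbb EK_\alpha)^2+(\mathbb Eg)^2/C$, there is a sequence of times tending to infinity along which these three expectations tend to zero and $(m,\alpha,\Sigma)$ converges. At finite $\alpha$, they have no common zero. Indeed, by [1, Theorem 3.1, Lemmas 3.2 and 3.4], $\mathbb EK_m=0$ forces $m=0$, and then $\mathbb Eg=0$ forces $\mathbb EK_\alpha<0$.

So the limit has $\alpha=\infty$, where $\mathbb EK_m=m/\Sigma$ and $2\mathbb Eg=1-(m^2+V)/\Sigma$. It is therefore $(0,\infty,V)$, the only zero of $D$. By monotonicity of $D$ and compactness, the whole trajectory converges to this point.

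**3.** By (3.2), $m$ now decays exponentially and $\dot a=O(1/a)$. Furthermore,
$$\dot e=S\big(-M\,\mathbb Eg+\mathbb Ek/a\big)=-\tfrac12M\big(e+O(1/a)\big),\qquad M\ge1/C.$$
Hence $\frac d{dt}(ae)=-\frac12M(ae+O(1))$, and $ae$ is bounded. Then $\dot W=-2a\,\mathbb Ek\sim3/(4a^2)$ by (3.2). Since $\beta$ is bounded, $W\sim a^2$, and so $W^2\sim3t/2$. ∎

## B Proof of Lemma 3.2

**1.** We have $|g|+a|K_\alpha|\lesssim1+y^2$. Hence one step changes each of $a,\beta,\nu,S,M$ by the relative amount
$$
O\big(\lambda N(1+y^2)\big)=O(\lambda N/\varepsilon)=O(\lambda^{1/4}\delta).\tag{B.1}
$$
In particular, $\theta_{n+1}\in\Theta$. The cubic term in (2.3) is $O(\lambda^2R\cdot\lambda NY)$. Together with (3.2), this proves the assertions about $C$.

Taylor's formula for $\ln S=\ln\beta+\ln(1+1/\nu)-\ln a$, in which $(\ln(1+1/\nu))''=h(\nu)\le N$, gives
$$\Delta\ln S=-\lambda Mg+\lambda k/a+O(\lambda^2MNY).$$
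Using $M\ge a^{-2}$, (3.2), and (3.5), we obtain
$$
\mathbb E\Delta\xi=-\tfrac12\lambda M\big(e-m^2+O(1/a)\big),\qquad|\Delta\xi|\le\lambda MY.\tag{B.2}
$$

**2.** Consider the Hermite polynomials $H_2(x;c):=x^2-c$ and $H_4(x;c):=x^4-6cx^2+3c^2$. For a centered Gaussian $Z$, they satisfy $\mathbb EH_j(x+Z;c)=H_j(x;c-\operatorname{Var}Z)$. Put $Q_j:=H_j(m;\lambda/2)=O(\chi^{j/2})$. Since $e=\lambda/2+\xi$,
$$
e-m^2=\xi-Q_2,\qquad H_4(m;e)=Q_4-6\xi Q_2+3\xi^2=Q_4+o(1/a).\tag{B.3}
$$
Here we used $|\xi|\chi\lesssim\lambda^{1/4}/a+1/t$ and $\xi^2\lesssim a^{-3/2}$.

Let $\kappa:=\lambda/S$ and $m^\circ:=(1-\kappa)m+\kappa y$. The identity
$$\lambda/2-\kappa^2V=(1-\kappa)^2\lambda/2+\kappa^2\xi$$
gives $\mathbb EH_j(m^\circ;\lambda/2)=(1-\kappa)^jQ_j+O(\lambda^2\delta)$.

Since $|m_{n+1}-m^\circ|\le\lambda Y/a$, replacing $m^\circ$ by $m_{n+1}$ changes $H_j$ by at most $\lambda\sqrt\chi\,Y/a$. Replacing $\lambda_n$ by $\lambda_{n+1}$ changes it by at most $\lambda^2Y/t$. Thus
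$$
\mathbb E\Delta Q_j=-\big(1-(1-\kappa)^j\big)Q_j+o(\lambda/a),\qquad|\Delta Q_j|\le\lambda Y.\tag{B.4}
$$

**3.** Define $\tilde\xi:=\xi+BQ_2$ and $\tilde W:=W-GQ_4$, where
$$
B:=\frac{MS}{2(2-\kappa)},\qquad G:=\frac1{4aS(4-6\kappa+4\kappa^2-\kappa^3)}.
$$
Both corrections are $O(1/a)$ by (3.5). In one step, $B$ and $G$ change by the relative amount $O(\lambda NY)$. Therefore
$$|\Delta B\cdot Q_{2,n+1}|\le\lambda MY/a,\qquad|\Delta G\cdot Q_{4,n+1}|\le\lambda\chi Y/a^2.$$

By (B.4), $B\,\mathbb E\Delta Q_2=-\frac12\lambda MQ_2+O(\lambda M/a)$. Adding this to (B.2) and using (B.3) proves the drift formula for $\tilde\xi$.

The $\lambda^2$ term in (3.3) is at most $\lambda^{3/2}Y/a^2$ by (3.5). So (3.2) and (B.3) give
$$
\mathbb E\Delta W=-\frac{\lambda Q_4}{4aS^2}+\frac{3\lambda}{4a^2}(1+o(1)).
$$
By (B.4), $G\,\mathbb E\Delta Q_4$ equals the first term up to $o(\lambda/a^2)$. This proves the drift formula for $\tilde W$. The pathwise bounds follow from (3.3), (B.2), (B.4), and the estimates for $\Delta B$ and $\Delta G$. ∎

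## C Proof of Lemma 3.3

Put $X_n:=\max(F_n/L_n,0)$ and $L':=\min(L_n,L_{n+1})$. If $F\le0$, then $\mathbb EX_{n+1}^p\lesssim\varepsilon^p$.

If $F>0$, then $X_{n+1}\le\max(X+I,0)$, where
$$I:=\big(\Delta F+F(\Delta L)^-/L\big)/L'.$$
We have $\mathbb EI\le-b/L$. Also $|I|\le\zeta Y/L$, because $F(\Delta L)^-/L\le-\mathbb E\Delta F\lesssim\zeta$. Taylor's formula gives
$$
\mathbb EX_{n+1}^p\le X^p-pX^{p-1}b/L+O\big(X^{p-2}\zeta^2/L^2+\varepsilon^p\big).
$$
If $X$ exceeds a large constant times $\varepsilon$, the first error term is at most $X^{p-1}b/L$. Otherwise it is $O(\varepsilon^p)$. In all cases,
$$
\mathbb EX_{n+1}^p\le X_n^p-X_n^{p-1}b_n/L_n+c\,\varepsilon_n^p.
$$

Hence $X_n^p+\sum_{n_1\le j<n}X_j^{p-1}b_j/L_j+c\sum_{j\ge n}\varepsilon_j^p$, stopped at $n'$, is a nonnegative supermartingale. The maximal inequality gives the first claim. On $\{n'=\infty\}$, the convergence theorem shows that $X_n$ converges and $\sum X_n^{p-1}b_n/L_n<\infty$. This gives the second claim. ∎

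## D Proof of Lemma 3.4

For fixed $T$, we have $\theta_{n_0}\to\theta(T)$ in probability as $\lambda_1\to0$, where $\theta(\cdot)$ is the flow started at $\theta_1$. This is the usual consequence of Doob's and Gronwall's inequalities. Indeed, near $\theta([0,T])$ the averaged gradient is Lipschitz and the noise has bounded variance, while $\sum_{n<n_0}\lambda_n^2\le\lambda_1(T+1)$.

Take $T$ large. By Lemma 3.1, with probability tending to $1$, the following hold at $n_0$:
$$m^2\le\frac1{4t},\qquad|\xi|\le\frac\delta4,\qquad\Big|\frac{W^2}t-\frac32\Big|\le0.1,\qquad\nu\ge\frac{\nu(T)}2.$$
We show that, with probability tending to $1$, each inequality in (3.4) holds with a fixed relative margin for all $n_0\le n<n_*$. We use Lemma 3.3 with $n'=n_*$ and $p>4/\gamma$, so that $\sum\varepsilon_n^p\to0$ as $\lambda_1\to0$.

**1. The mean.** Take $L=(\lambda^{3/4}+1/t)^{1/2}$, $F=\pm m-L/2$, and $\zeta=\lambda$. Since $|\Delta L|\lesssim\lambda L/t$, formula (3.2) allows $b\asymp\lambda L$. The conditions on $\zeta$ follow from $\lambda/L^2\le\varepsilon$. Thus $|m|\le3L/4$.

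**2. The variance.** Take $L=\delta$, $F=\pm\tilde\xi-\delta/2$, and $\zeta=\lambda M$. We have $1/a=o(\delta)$ and $|\Delta\delta|\lesssim\lambda\delta/t=o(\lambda M\delta)$. So Lemma 3.2 allows $b\asymp\lambda M\delta$.

By (3.5), $\lambda M\lesssim\min(a^{-2},\sqrt\lambda/a)\le\lambda^{1/4}a^{-3/2}$. Hence
$$\lambda M/\delta^2\lesssim\lambda M(a^{3/2}+\lambda a^2)\lesssim\varepsilon,$$
which gives both conditions on $\zeta$. Thus $|\xi|\le3\delta/4$.

**3. The variable $W$.** Lemma 3.2 yields
$$
\mathbb E\Delta(\tilde W^2)=\tfrac32\lambda\big(1+V^2s(\nu)^2+o(1)\big),\qquad|\Delta(\tilde W^2)|\le\lambda aY.
$$
Let $\mathcal M_n$ be the martingale part of $\tilde W^2$, started at $n_0$ and stopped at $n_*$. The variances of $\Delta\mathcal M_n/t_{n+1}$ have sum $O(\sum_{n\ge n_0}\lambda_n^2t_n^{-3/2})=O(\lambda_1)$.

By Doob's inequality and summation by parts, $\sup|\mathcal M_n|/t_n\to0$ in probability as $\lambda_1\to0$. Thus $1.2\,t\le W^2\le1.8(1+V^2)t$. By Kronecker's lemma, $\mathcal M_n/t_n\to0$ almost surely, which proves (3.6).

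**4. A comparison function for $\nu$.** Let $\bar\nu_n$ be a deterministic sequence with
$$\bar\nu^4\gtrsim\lambda\sqrt t,\qquad\bar\nu^3\lesssim\sqrt t,\qquad|\Delta\bar\nu|\lesssim\bar\nu\lambda/t.$$
Put $\varphi(x):=x^2/(1+x^2)$, $\bar s:=s(\bar\nu)$, $\bar\varphi:=\varphi((V+\lambda/2)\bar s)$, and
$$
F:=C-v(\bar\nu)-\tilde W\bar\varphi,\qquad L:=\frac{\sqrt t\,\bar s^2}{1+\bar\nu}.\tag{D.1}
$$

We have $C=\Phi(\nu)$, where $\Phi(u):=v(u)+W\varphi(Ss(u))$. The function $\Phi$ increases, and $\Phi'\gtrsim L/\bar\nu$ on $[\bar\nu/2,2\bar\nu]$. Moreover,
$$F=\Phi(\nu)-\Phi(\bar\nu)+O(\sqrt t\,\bar s^2\delta).$$
The error is $o(L)$ because $(1+\bar\nu)\delta\lesssim t^{-1/48}$. Hence, for some $c>0$ and all $0\le\eta\le1/4$,
$$
\pm F\le c\eta L\quad\Longrightarrow\quad\pm(\nu/\bar\nu-1)\le\eta+o(1).\tag{D.2}
$$

By Lemma 3.2,
$$
\mathbb E\Delta F=\frac{\lambda^2R}2(1+o(1))-\frac{3\lambda\bar\varphi}{4a^2}(1+o(1))-\Delta v(\bar\nu)-\tilde W\Delta\bar\varphi.\tag{D.3}
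$$
Note that $v(\bar\nu)+\tilde W\bar\varphi\lesssim\sqrt t\,\bar s^2$. So the last three terms are $O(\lambda\bar s^2/\sqrt t)$, and the same is true of $|F\Delta L|/L$ when $F<0$.

We have $|\Delta F|\le\zeta Y$ with $\zeta:=\lambda^2R+\lambda\bar s^2/a$. For any
$$b\gtrsim\lambda^2R+\lambda\bar s^2/\sqrt t,\tag{D.4}$$
the conditions on $\zeta$ in Lemma 3.3 hold, because
$$
\frac\zeta L+\frac{\zeta^2}{Lb}\lesssim\frac{\lambda^2R+\lambda\bar s^2}L\lesssim\lambda N\frac\lambda{\bar\nu^2}+\frac{\lambda(1+\bar\nu)}{\sqrt t}\lesssim\frac\lambda a\lesssim\varepsilon.
$$

**5. The lower bound for $\nu$.** Choose $\bar\nu=2(c_0\lambda\sqrt t)^{1/4}$. Then $\bar\nu^3\le\sqrt t$, and the constant in the bound $O(\lambda\bar s^2/\sqrt t)$ after (D.3) depends only on $V$ and $\gamma$. If $F<0$, then $\nu\le2\bar\nu$ by (D.2). In this case,
$$
\lambda^2R\ge\lambda^2h(2\bar\nu)\ge\frac{\lambda^2\bar s^2}{8\bar\nu^4}=\frac1{128c_0}\,\frac{\lambda\bar s^2}{\sqrt t}.
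$$
For small $c_0$, Lemma 3.3 therefore applies to $-F$, with $b$ as in (D.4). Since $\bar\nu_{n_0}\to0$ as $\lambda_1\to0$, we have $F_{n_0}>0$. The lemma and (D.2) give $\nu\ge2\bar\nu/3=\frac43(c_0\lambda\sqrt t)^{1/4}$.

**6. No exit.** By (B.1) and $|\Delta m|\lesssim\lambda^{7/8}$, a single step cannot cross the margins obtained in steps 1, 2, 3, and 5. Thus $n_*=\infty$ whenever these margins hold. ∎

## E Proof of Lemma 3.5

**1.** Fix $\lambda_1$ and $u$, and let $n\to\infty$. Use (D.1) with $\bar\nu_n=un^d$. Then $\bar s\asymp1$, $(1+\bar\nu)^3=o(\sqrt t)$, and $L$ is eventually increasing. Since $\bar\nu$ is either constant or tends to infinity, the last two terms in (D.3) are $o(\lambda/\sqrt t)$.

If $F>0$, then $\nu\ge(1-o(1))\bar\nu$ by (D.2). Using $\beta^{-2}=O(t^{-1/2})=o(h(\bar\nu))$, we get
$$
R\le(1+o(1))h(\bar\nu),\qquad\frac{\bar\varphi}{a^2}=\frac{\bar\varphi\,(1+S^2s(\nu)^2)}W\ge(1+o(1))\frac{V^2\bar s^2}W.
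$$
If $F<0$, both inequalities are reversed. Finally,
$$\lambda\sqrt t\,h(\bar\nu)/\bar s^2=\lambda\sqrt t\,(2\bar\nu+1)/\bar\nu^4\to J(u).$$
Hence, whenever $\pm F>0$,
$$
\pm\mathbb E\Delta F\le\pm\frac{\lambda\bar s^2}{2\sqrt t}\Big(J(u)-\frac{3V^2\sqrt t}{2W}+o(1)\Big).\tag{E.1}
$$

**2.** Let $xJ(u)<3V^2/2$. Start at a large index $n_1$, and stop at $n_*$ or when $W/\sqrt t$ exceeds $x$. When $F>0$, we have $\lambda^2R\lesssim\lambda/\sqrt t$, so (E.1) allows a drift $b$ as in (D.4). Also $\sum b/L\gtrsim\sum\lambda/t=\infty$. On the event that we never stop, Lemma 3.3 and (D.2) give $\limsup\nu_n/\bar\nu_n\le1$.

Now let $xJ(u)>3V^2/2$, and stop at $n_*$ or when $W/\sqrt t$ falls below $x$. When $F<0$, step 1 shows that the last three terms in (D.3) add up, in absolute value, to at most a fixed fraction, less than one, of the first term. Thus $-F$ admits a drift $b$ as in (D.4). We obtain $\liminf\nu_n/\bar\nu_n\ge1$ in the same way.

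Taking all rational $u,x$ and all large $n_1$, and using the continuity of $J$, completes the proof. ∎
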